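# A Short Proof of the IDEA Certificate for Unlearning in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning guarantees that a model from which data has been removed is hard to distinguish from a re-trained one. For Graph Neural Networks (GNNs), the IDEA framework of Dong et al. offers one such guarantee for nodes, edges, and attributes. It consists of a bound on the distance between the original and re-trained parameters, followed by a calibration of Gaussian noise. In this paper, we give a short, self-contained proof of both parts. Specifically, we assign to each deleted node the average loss of the retained nodes, after which the distance bound follows from one chain of inequalities. This gives the stated constant, which the original derivation does not reach and which we show to be optimal. The noise calibration then follows by integrating one tangent-line inequality. Three conventions in the printed statements need correction, and we show by counterexample that the statements fail without them.

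## 1 Introduction

A trained GNN can retain information about the people in its training graph, who may later ask for that information to be removed. Re-training answers such a request but is expensive. Certified graph unlearning [1, 2, 3] instead modifies the trained parameters and proves that the result is close in distribution to re-training.

The main result of IDEA [1] is a certificate of this kind, stated there as Theorem 2, Proposition 3, and Theorem 3. Suppose that a request deletes $r$ of the $m$ training nodes and changes the losses of at most $s$ others. If the losses are $L$-Lipschitz, $\lambda$-strongly convex, and bounded by $C$ at the two optima, then the optimum moves by at most

$$
B=\frac{Lr+\sqrt{4m\lambda Cs+L^2r^2}}{m\lambda}. \tag{1}
$$

Gaussian noise scaled to $B$ plus the length of the unlearning update then certifies the removal.

A proof has to deal with three difficulties. *(i) Unequal averages.* The two objectives average over $m$ and $m-r$ nodes, so their common terms do not cancel directly. *(ii) Reaching the constant.* The derivation in [1] assumes that the re-trained objective is approximately zero at its minimizer. It also ends in a quadratic inequality whose root has $8$ where (1) has $4$. *(iii) Passing from distances to distributions.* This step is delegated in [1] to the analysis of the Gaussian mechanism [4, Theorem A.1].

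**Our Contributions.** **(1) Distance Bound.** We turn deletion into replacement by giving each deleted node the retained objective as its new loss. The classical two-sided stability argument [5, 6] then yields exactly (1), with no derivatives and no assumption that the minimum is near zero. **(2) Certification.** We prove the noise calibration directly, with no tail estimate and no case analysis, by streamlining an idea from [7]. **(3) Sharpness.** We show that the constant $4$ cannot be lowered.

We keep the constants of [1], but its statements are false if read literally, in three respects. The count $s$ must include training nodes whose own attributes are removed. The re-trained model must receive the same noise as the unlearned one. Finally, the stated noise level needs a restriction on $\varepsilon$, such as the usual $\varepsilon\le1$. The first convention is the one used inside the proof in [1], and the other two come from the results that it cites [4, 8]. Section 5.3 gives the counterexamples.

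## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G$ be an undirected attributed graph with a set $\mathcal V_{\rm trn}$ of $m$ training nodes. A request $\Delta\mathcal G$ produces the graph $\mathcal G\ominus\Delta\mathcal G$. Its deleted nodes form a set $\Delta\mathcal V\subset\mathcal V_{\rm trn}$ of size $r<m$. For parameters $\theta\in\mathbb R^p$, we abbreviate the losses of a node $v$ before and after the request as

$$
\ell_v(\theta)=\mathscr L(\theta,v,\mathcal G),\qquad \hat\ell_v(\theta)=\mathscr L(\theta,v,\mathcal G\ominus\Delta\mathcal G).
$$

The original and retained objectives are

$$
F=\frac1m\sum_{v\in\mathcal V_{\rm trn}}\ell_v,\qquad \hat F=\frac1{m-r}\sum_{v\in\mathcal V_{\rm trn}\setminus\Delta\mathcal V}\hat\ell_v,
$$

with minimizers $\theta^*$ and $\tilde\theta^*$. All norms are Euclidean.

A function $g$ is $\lambda$-strongly convex on a convex set if, for all $x,y$ in the set and $0<t<1$,

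$$
g((1-t)x+ty)\le(1-t)g(x)+tg(y)-\tfrac\lambda2t(1-t)\|x-y\|^2 .
$$

If $x$ minimizes $g$, the left side is at least $g(x)$. Subtracting $g(x)$, dividing by $t$, and letting $t\to0$ gives the familiar growth inequality

$$
g(y)-g(x)\ge\tfrac\lambda2\|y-x\|^2. \tag{2}
$$

### 2.2 Problem Statement

**Definition 1. $(\varepsilon,\delta)$ Certified Unlearning.** Let $P$ and $Q$ be the distributions of the parameters released after unlearning and after re-training. The unlearning is $(\varepsilon,\delta)$ certified if every measurable $\mathcal T\subseteq\mathbb R^p$ satisfies

$$
P(\mathcal T)\le e^\varepsilon Q(\mathcal T)+\delta\quad\text{and}\quad Q(\mathcal T)\le e^\varepsilon P(\mathcal T)+\delta .
$$

As in [8, 9], both procedures add $\mathcal N(0,\sigma^2I)$ noise on release. The problem is to find a sufficient $\sigma$ without computing $\tilde\theta^*$.

## 3 Unlearning Request Instantiations

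A request may combine three operations.

**Node Unlearning.** The nodes in $\Delta\mathcal V$ are deleted with their edges and attributes.

**Edge Unlearning.** Some edges between distinct nodes are deleted. Their endpoints form the set $\mathcal V_e$.

**Attribute Unlearning.** Some or all attributes of the nodes in a set $\mathcal V_x$ are overwritten, for example by zero.

Apart from $\Delta\mathcal V$, our proof sees the request only through the retained nodes whose loss function changes:

$$
\mathcal S=\{v\in\mathcal V_{\rm trn}\setminus\Delta\mathcal V:\ \hat\ell_v\ne\ell_v\}.
$$

To count these nodes, fix $k\ge1$ and let $\phi_k(v)$ be the set of nodes other than $v$ within $k$ hops of $v$ in $\mathcal G$. We call the loss *$k$-local* if the loss at $v$ depends on the graph only through the attributed subgraph induced by the $k$-hop ball around $v$. This is how [1] models a $k$-layer GNN. A network that also reads the degrees of nodes at distance $k$ is $(k+1)$-local. Define

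$$
\tilde{\mathcal V}_0=\mathcal V_{\rm trn}\cap\bigcup_{u\in\Delta\mathcal V\cup\mathcal V_e\cup\mathcal V_x}\phi_k(u),\qquad
\tilde{\mathcal V}=\tilde{\mathcal V}_0\cup(\mathcal V_x\cap\mathcal V_{\rm trn}).
$$

**Proposition 1. Locality.** *For a $k$-local loss, $\mathcal S\subseteq\tilde{\mathcal V}$.*

The formula printed in [1] is $\tilde{\mathcal V}_0$, while the proof there treats it as containing all affected nodes. The two sets coincide for node and edge requests.

## 4 Methodology

We first put the two objectives over a common denominator and then state the certificate. Complete proofs are in Appendix A.

### 4.1 Deletion as Replacement

An average is unchanged when copies of that average are added to the list. We may therefore regard $\hat F$ as an average over all $m$ original nodes, in which each deleted node has loss $\hat F$. Subtracting node by node gives

$$
m(F-\hat F)=\sum_{v\in\Delta\mathcal V}(\ell_v-\hat F)+\sum_{v\in\mathcal S}(\ell_v-\hat\ell_v). \tag{3}
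$$

This identity holds for any mixture of requests, even when their neighborhoods overlap.

### 4.2 Unlearning Certification

We use Assumption 1 of [1], with its quantifiers written out.

**Assumption 1.** Let $\Theta$ be a convex set of admissible parameters containing $\theta^*$ and $\tilde\theta^*$. Each loss $\ell_v$ and $\hat\ell_v$ (1) has absolute value at most $C$ at $\theta^*$ and $\tilde\theta^*$; (2) is $L$-Lipschitz on $\Theta$; and (3) is $\lambda$-strongly convex on $\Theta$, where $\lambda>0$.

We name $\Theta$ because conditions (2) and (3) cannot both hold on all of $\mathbb R^p$. The segment between the two minimizers is enough.

**Theorem 1. Distance Between the Optima.** *Under Assumption 1, for every $s\ge|\mathcal S|$,*

$$
\|\tilde\theta^*-\theta^*\|\le\frac{Lr+\sqrt{4m\lambda Cs+L^2r^2}}{m\lambda}.
$$

*In particular, for a $k$-local loss this holds with $s=|\tilde{\mathcal V}|$.*

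The reason can be read from (3). If the optima are at distance $d$, then moving from $\theta^*$ to $\tilde\theta^*$ raises the left side by at least $m\lambda d^2$. It raises each term of the first sum by at most $2Ld$, and each term of the second by at most $4C$.

IDEA approximates $\tilde\theta^*$ by $\bar\theta^*=\theta^*+\frac1m\Delta\bar\theta^*$, using the influence step

$$
\Delta\bar\theta^*=-\big(\nabla^2F(\theta^*)\big)^{-1}\,\nabla\big((m-r)\hat F-mF\big)(\theta^*). \tag{4}
$$

The asymptotic expansion in [1, Theorem 1] motivates this choice, but the certificate does not depend on it. The next two results hold for any vector $\Delta\bar\theta^*$, including an inexact evaluation of (4).

**Proposition 2. Error of the Approximation.** *In the setting of Theorem 1,*

$$
\|\tilde\theta^*-\bar\theta^*\|\le\frac{\lambda\|\Delta\bar\theta^*\|+Lr+\sqrt{4m\lambda Cs+L^2r^2}}{m\lambda}.
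$$

**Theorem 2. Certification.** *Let $\zeta$ be any upper bound on $\|\tilde\theta^*-\bar\theta^*\|$, such as that of Proposition 2. Let $0<\varepsilon\le1$, $0<\delta<1$, and*

$$
\sigma\ge\frac\zeta\varepsilon\sqrt{2\ln(1.25/\delta)}. \tag{5}
$$

*Then releasing $\bar\theta^*+b$ with $b\sim\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$ certified unlearning. For arbitrary $\varepsilon>0$, the same holds if $\sigma\ge\frac\zeta\varepsilon\sqrt{\varepsilon+2\ln(1/\delta)}$.*

If the re-trained reference is to be independent of the request, $\zeta$ should be chosen uniformly over the admissible requests; see [10].

## 5 Analytical Evaluations

We examine three questions. **RQ1:** Can the constant in Theorem 1 be improved? **RQ2:** What does the proof save over existing arguments? **RQ3:** Are the corrections to the printed statements needed?

### 5.1 Evaluation of Bound Tightness

Take $r=0$, $1\le s\le m$, $C=m\lambda/s$, $\Theta=[-1,1]$, and $h(\theta)=\frac\lambda2(\theta^2-1)$. Give $s$ nodes the losses $\ell_v=h+C\theta$ and $\hat\ell_v=h-C\theta$. Give all other nodes the loss $h$ both before and after the request.

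Then $F=h+\lambda\theta$ and $\hat F=h-\lambda\theta$, so $\theta^*=-1$ and $\tilde\theta^*=1$. Assumption 1 holds with $L=\lambda+C$, and both sides of Theorem 1 equal $2$. Hence the constant $4$ is optimal under Assumption 1.

For nonnegative losses, each term of the second sum in (3) rises by at most $2C$. Our proof then gives (1) with $2$ in place of $4$.

### 5.2 Evaluation of Proof Simplicity

**Distance Bound.** The proof in [1] uses the curvature of $F$ alone. It regroups the loss sums around $\hat F$, discards the $\hat F$ terms, and estimates what remains. For nonnegative losses that argument can be repaired to reach the constant $4$. Identity (3) removes the regrouping and keeps the curvature of both objectives, so one chain of inequalities covers losses of either sign.

The short Lipschitz-only stability arguments [6, 9, 10] prove a different bound. For $r=0$ they give $2Ls/(m\lambda)$, which exceeds (1) whenever $L^2s>m\lambda C$. This happens in the example of Section 5.1, so that bound does not imply Theorem 1.

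**Noise Calibration.** The proof in [4] reduces to one dimension, estimates a Gaussian tail, and separates good and bad outputs. The exact analysis in [11] uses a characterization by privacy losses and a monotonicity lemma, and deducing (5) from it takes a further estimate. We use one pointwise inequality and one Gaussian integral.

### 5.3 Evaluation of the Corrections

One graph supplies all three counterexamples. Take two isolated training nodes with attributes $x_1=1$ and $x_2=-1$ and loss $\theta^2/2-\theta x_v$, so that $\theta^*=0$. For both requests below, Assumption 1 holds on $[-1,1]$ with $\lambda=1$ and $L=C=2$.

*(1) Owners of attributes must be counted.* Setting $x_2$ to zero gives $\tilde\theta^*=1/2$. However, $\Delta\mathcal V=\tilde{\mathcal V}_0=\varnothing$, so the bound with $s=|\tilde{\mathcal V}_0|$ would be zero.

*(2) The reference must be randomized.* Now delete node 2 instead. Then $\tilde\theta^*=1$, while (4) gives $\bar\theta^*=1/2$. If re-training released $\tilde\theta^*$ without noise, the event $\{1\}$ would have probability one under $Q$ and zero under $P$. No $\delta<1$ would be possible.

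*(3) Formula (5) cannot cover all $\varepsilon$.* For the same deletion, fix $\zeta\ge1/2$ and $0<\delta<1/2$, and take equality in (5). The event $\mathcal T=(-\infty,1/2]$ has $P(\mathcal T)=1/2$ and $Q(\mathcal T)\le e^{-1/(8\sigma^2)}$. Since $1/\sigma^2$ is proportional to $\varepsilon^2$, we have $e^\varepsilon Q(\mathcal T)\to0$ as $\varepsilon\to\infty$, and Definition 1 fails. This limitation of the classical calibration is known [11, 12].

## 6 Related Work

**Certified Machine Unlearning.** Comparing two strongly convex objectives at each other's minimizers is a standard technique in stability theory [5, 6] and perturbation analysis [13]. Neel et al. [9] and Sekhari et al. [8] combine such estimates with Gaussian noise to certify unlearning. Heinzler et al. [10] adapt the noise to the retained data. Our distance proof follows this tradition. What we add is the use of (3), which makes the standard comparison return precisely (1).

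**Analysis of the Gaussian Mechanism.** The calibration (5) is classical [4], and Balle and Wang [11] determine the optimal one. The Gaussian integral in our proof is the Rényi divergence computation of [14, 15]. Bounding $P(\mathcal T)-e^\varepsilon Q(\mathcal T)$ directly by such a moment is the idea of Canonne, Kamath, and Steinke [7, Lemma 9 and Proposition 12]. We replace their optimized coefficient by the cruder one from a tangent line and observe that it still recovers the constant $1.25$.

**Machine Unlearning for Graph Neural Networks.** Chien et al. [2] certify unlearning for linear graph models, and Wu et al. [3] certify edge removal. Both perturb the training objective. The unified treatment of requests, the update (4), and the formula (1) are taken from Dong et al. [1]. We propose no new unlearning algorithm.

## 7 Conclusion

We have proved the IDEA certificate with its stated constants, after three necessary corrections to its wording. The distance bound comes from treating deletion as replacement by an average, and its constant $4$ is optimal. The noise calibration comes from a tangent-line inequality. Like the original statement, the distance bound assumes strong convexity and does not cover general non-convex GNN training.

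## Appendix A: Proofs

**Proposition 1. Locality.**

*Proof.* Let $v\in\mathcal S$. Deletions cannot shorten distances, so the loss at $v$ can change only if its $k$-hop ball in $\mathcal G$ contains some $u\in\Delta\mathcal V\cup\mathcal V_e\cup\mathcal V_x$. If $u\ne v$, then $v\in\phi_k(u)$. If $u=v$, then either $v\in\mathcal V_x$, or $v$ is an endpoint of a deleted edge $vw$ and so $v\in\phi_k(w)$. In each case $v\in\tilde{\mathcal V}$. ∎

**Theorem 1. Distance Between the Optima.**

*Proof.* Put $d=\|\tilde\theta^*-\theta^*\|$ and $Dg=g(\tilde\theta^*)-g(\theta^*)$. The averages $F$ and $\hat F$ are $L$-Lipschitz and $\lambda$-strongly convex. By (2), both $DF$ and $-D\hat F$ are at least $\lambda d^2/2$. Applying $D$ to (3) gives

$$
m\lambda d^2\le m(DF-D\hat F)
=\sum_{v\in\Delta\mathcal V}\underbrace{(D\ell_v-D\hat F)}_{\le\,2Ld}+\sum_{v\in\mathcal S}\underbrace{(D\ell_v-D\hat\ell_v)}_{\le\,4C}
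\le2Lrd+4Cs .
$$

Multiplying by $m\lambda$ and completing the square gives $(m\lambda d-Lr)^2\le4m\lambda Cs+L^2r^2$, and the claim follows. ∎

**Proposition 2. Error of the Approximation.**

*Proof.* By the triangle inequality and Theorem 1, $\|\tilde\theta^*-\bar\theta^*\|\le B+\|\Delta\bar\theta^*\|/m$. ∎

**Theorem 2. Certification.**

*Proof.* Put $w=\bar\theta^*-\tilde\theta^*$. We may assume $\sigma>0$, since otherwise $w=0$ and $P=Q$. Let $f$ and $g$ be the densities of $P=\mathcal N(\bar\theta^*,\sigma^2I)$ and $Q=\mathcal N(\tilde\theta^*,\sigma^2I)$. Set $\alpha=2\ln(1.25/\delta)/\varepsilon>0$, so that (5) gives $\alpha\|w\|^2/\sigma^2\le\varepsilon$.

The convex function $x^{-\alpha}$ lies above its tangent at $1$. Hence, for $x>0$,

$$
(1+\alpha)(1-x)\le1+\alpha(1-x)\le x^{-\alpha}.
$$

Substitute $x=e^\varepsilon g/f$, multiply by $f$, and integrate over $\mathcal T$:

$$
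(1+\alpha)\big(P(\mathcal T)-e^\varepsilon Q(\mathcal T)\big)
\le e^{-\alpha\varepsilon}\int_{\mathbb R^p}f^{1+\alpha}g^{-\alpha}
=\exp\Big(-\alpha\varepsilon+\frac{\alpha(1+\alpha)\|w\|^2}{2\sigma^2}\Big)
\le e^{(1-\alpha)\varepsilon/2}. \tag{6}
$$

The integral is evaluated by writing its variable as $\bar\theta^*+y$ and completing the square:

$$
(1+\alpha)\|y\|^2-\alpha\|y+w\|^2=\|y-\alpha w\|^2-\alpha(1+\alpha)\|w\|^2 .
$$

Since $\varepsilon\le1$, the right side of (6) equals $e^{\varepsilon/2}\delta/1.25<1.4\,\delta$, while $1+\alpha>1+2\ln1.25>1.4$. Therefore $P(\mathcal T)\le e^\varepsilon Q(\mathcal T)+\delta$. Exchanging the two means gives the other inequality of Definition 1.

For the last assertion, take $\alpha=1+2\ln(1/\delta)/\varepsilon$ instead. Its hypothesis again gives $\alpha\|w\|^2/\sigma^2\le\varepsilon$, and the right side of (6) is now exactly $\delta$. ∎
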